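\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Adaptive Density Estimation by Mexican Needlets\\ Beyond Their Vanishing Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mexican needlets with shape parameter $s$ have only $2s$ vanishing moments, and their frames are only nearly tight. We ask whether thresholding in such a frame on the circle can adapt to smoothness larger than $2s$. A single thresholding saturates, whatever the threshold. We prove that thresholding the residual $O(\log n)$ times, at rapidly decreasing thresholds, attains the $L^2$-risk $(\log n/n)^{2r/(2r+1)}$ over Besov balls of arbitrarily large smoothness $r$, already for the Mexican hat $s=1$ and without a dual frame. One fixed frame covers any bounded range of large $r$. Any sequence of frames whose discretization parameters tend to zero covers all $r$. The proof rests on the fact that hard thresholding of the continuous needlet transform almost preserves sparsity in wavelet bases of every order.

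\medskip\noindent\textit{AMS 2020 Subject Classification - primary: 62G07; secondary: 62G20, 42C40, 41A46, 62H11.}
\end{abstract}

\section{Introduction}
We study the estimation of a density $F$ on the unit circle $\Sone$ from independent observations $X_1,\dots,X_n$, under integrated squared loss. Our estimators threshold the coefficients of the circular Mexican needlets considered by Durastanti in \cite{dur}. These wavelets are periodized derivatives of order $2s$ of a Gaussian, so they are explicit and have Gaussian tails. Our question is how much smoothness thresholding can exploit when $s$ is kept fixed.

\subsection{Overview}
Over a Besov ball of smoothness $r$ the minimax $L^2$-risk has order $n^{-2r/(2r+1)}$, and wavelet thresholding attains $(\log n/n)^{2r/(2r+1)}$ without knowledge of $r$, see \cite{djkp,hkpt}. This theory requires more than $r$ vanishing moments. For smoother densities the rate is dictated by the order of the wavelet, cf. \cite{hp}; one says that the method saturates. The standard needlets of \cite{npw}, applied to directional data in \cite{bkmp}, avoid saturation because their window vanishes near the origin. The window $x^se^{-x}$ of the Mexican needlets of Geller and Mayeli \cite{gm} has a zero of finite order there.

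Few vanishing moments need not limit what a redundant system can approximate. Gribonval and Nielsen \cite{gn} and Borup, Gribonval and Nielsen \cite{bgn} obtained high approximation orders for oversampled framelets with few vanishing moments. Hangelbroek and Ron \cite{hr} obtained all orders for Gaussians with free centres and widths. These are the results closest to ours. In them the canonical coefficients are set aside: the function is expanded in an auxiliary wavelet basis of high order, and each wavelet is then rebuilt from the given system.

\subsection{Motivations and comparisons with other procedures}
The main theorem of \cite{dur} states the rate $\log n\,(\log n/n)^{2r/(2r+1)}$ with no relation between $r$ and $s$. Its proof uses a decay of order $B^{-jr}$ for the $\ell^2$-norm of the coefficients of level $j$, where $B$ is the scale parameter. For the analytic density $1+\frac12\cos\theta$, however, this norm has order $B^{-2sj}$. Theorem \ref{single} below shows that the obstruction is real, even for very fine frames. It is therefore natural to ask whether the same needlets and the same keep-or-kill rule can reach the stated rate at all.

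They can, provided that the rule is applied repeatedly to the residual. Refitting residuals is an old idea. It underlies the frame algorithm \cite{ds} and matching pursuit \cite{mz}, and it raises the order of linear smoothers in $L_2$-boosting \cite{by}. Decreasing thresholds appear, for instance, in \cite{sed,nda}. The analyses known to us do not cover the present case. Linear smoothers are suboptimal over Besov balls of integrability index below $2$. The general bounds for greedy algorithms stop at the error $k^{-1/2}$ with $k$ terms \cite{dt}. Sparse regression results such as \cite{nda} assume restricted isometry, which fails for neighbouring needlets. To our knowledge, this is the first proof that thresholding inner products against a wavelet frame of fixed finite order can adapt to arbitrary smoothness.

\subsection{Statement of the main result}
Let $\psi_{jq}$ be the Mexican needlets and $\widehat\beta_{jq}$ their empirical coefficients. Starting from the uniform density, we repeat the update
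\[
\widehat F\ \longleftarrow\ \widehat F+\Lambda^{-1}\sum_{j,q}\Theta_{\omega_{jq}\tau}\big(\widehat\beta_{jq}-\langle\widehat F,\psi_{jq}\rangle\big)\psi_{jq}.
\]
Here $\Theta$ is hard thresholding, $\Lambda$ and $\omega_{jq}$ are normalizing constants, and $\tau$ runs through an explicit decreasing sequence ending at $\kappa\sqrt{\log n/n}$. Theorem \ref{main} shows that, for every $s\ge1$, $1\le m<\infty$ and $r>1/m$, on the Besov ball $\mathcal B^r_m(M)$ we have
\[
\sup_{F\in\mathcal B^r_m(M)}\E\big[\|\widehat F-F\|_{L^2(\Sone)}^2\big]=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+1}}\Big)
\]
as soon as the frame is fine enough. The required fineness does not depend on $n$. This is the rate that thresholding achieves with standard needlets, and it is smaller by a factor $\log n$ than the one stated in \cite{dur}. It follows from a deterministic inequality, Theorem \ref{bias}, which compares the procedure with ideal thresholding in the Meyer basis for every square integrable function.

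\subsection{Plan of the paper}
Section \ref{frames} fixes the notation for Mexican needlets and Besov spaces. Section \ref{procedure} defines the estimator and states the two statistical theorems. They are proved in Section \ref{proofs}, starting from the bound on the bias. Section \ref{aux} contains the auxiliary results, among which Lemma \ref{key} is the central one. No result of \cite{dur} is used.

\section{Nearly-tight frames on the circle}\label{frames}
This section describes the frame as a sampled continuous transform, and introduces the two measures of sparsity used later.

\subsection{Harmonic analysis and circular Mexican needlets}
Let $\Sone=\mathbb R/2\pi\mathbb Z$ and $\rho(d\theta)=d\theta/2\pi$. Densities, the inner product and the norm $\|\cdot\|$ refer to $\rho$, and functions are real-valued. Fix an integer $s\ge1$ and put
\[
w_s(x)=x^se^{-x},\qquad \gamma=2s+\tfrac12,\qquad c_s=\int_0^\infty w_s(x)^2\,\frac{dx}{x}.
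\]
For $z=(a,x)\in(0,\infty)\times\Sone$ define
\begin{equation}\label{phi}
\varphi_z(\theta)=a^{1/2}\sum_{k\in\mathbb Z}w_s(a^2k^2)e^{ik(\theta-x)}=a^{-1/2}\sum_{k\in\mathbb Z}\Psi\Big(\frac{\theta-x+2\pi k}{a}\Big).
\end{equation}
The second equality is Poisson summation, and $\Psi(y)=\int_{\mathbb R}w_s(u^2)e^{iuy}du$ is a polynomial times $e^{-y^2/4}$. The transform $Wf(z)=\langle f,\varphi_z\rangle$ equals $(-1)^sa^\gamma e^{a^2\partial^2}f^{(2s)}(x)$, so that
\begin{equation}\label{heat}
a\partial_aWf-2a^2\partial_x^2Wf=\gamma Wf.
\end{equation}
Let $d\mu=2c_s^{-1}a^{-2}da\,\rho(dx)$. By Parseval's identity, $W$ is an isometry from the functions of mean zero into $L^2(\mu)$. On such functions $W^*Wf=f$, where $W^*G=\int G(z)\varphi_z\,d\mu(z)$.

\begin{condition}
Let $B>1$ and $\eta>0$ satisfy $\varepsilon:=\max(\log B,\eta)\le e^{-3}$. For each $j\in\mathbb Z$, the arcs $E_{jq}$, $q=1,\dots,Q_j$, partition $\Sone$, with $0<\lambda_{jq}:=\rho(E_{jq})\le\eta B^{-j}$. The points $x_{jq}\in E_{jq}$ are arbitrary.
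\end{condition}

This condition is assumed throughout. With the nodes $z_{jq}=(B^{-j},x_{jq})$, the Mexican needlets of \cite{dur} are
\[
\psi_{jq}=\omega_{jq}\varphi_{z_{jq}},\qquad \omega_{jq}=(\lambda_{jq}B^j)^{1/2}.
\]
Let $\Lambda=c_s/(2\log B)$ and $\vartheta=(1-B^{-1})/\log B\in(B^{-1},1)$. The tiles $(\vartheta B^{-j},\vartheta B^{1-j}]\times E_{jq}$ partition $(0,\infty)\times\Sone$. Each contains its node and has $\mu$-measure $\Lambda^{-1}\omega_{jq}^2$. Writing $z^*$ for the node of the tile containing $z$, we get
\begin{equation}\label{tiles}
\Lambda^{-1}\sum_{j,q}\omega_{jq}G(z_{jq})\psi_{jq}=\int G(z^*)\varphi_{z^*}\,d\mu(z).
\end{equation}

We also need a coarser partition, independent of the frame. The \emph{strip} of level $l\in\mathbb Z$ is $\{h/2<a\le h\}$, where $h=2^{-l}$. Its \emph{cells} are the sets $\Delta=(h/2,h]\times I$, where $I$ is a dyadic arc with $\rho(I)=\min(h,1)$. Their $\mu$-measures are bounded. The enlarged cell $\Delta^+=[h/4,2h]\times\{x:\dist(x,I)\le h\}$ contains the segment from $z$ to $z^*$ for each $z\in\Delta$.

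\subsection{Besov spaces and sparsity on the circle}
Let $\alpha_{li}$, $l\ge0$, $0\le i<2^l$, be the coefficients of $F$ on the periodized Meyer wavelets \cite{meyer}. For $1\le m<\infty$, let $\mathcal B^r_m(M)$ be the set of densities with
\[
\Big(\sum_i|\alpha_{li}|^m\Big)^{1/m}\le M2^{-l(r+1/2-1/m)}\qquad\text{for all }l\ge0.
\]
This is a ball of $\mathcal B^r_{m,\infty}$, the largest Besov space with indices $r$ and $m$. For $0<p\le1$ and $t>0$, let
\[
\cN_{p,t}(F)=\sum_{l,i}\min\big(|\alpha_{li}/t|^2,|\alpha_{li}/t|^p\big).
\]
As $p\to0$, $t^2\cN_{p,t}(F)$ tends to the ideal risk $\sum\min(\alpha_{li}^2,t^2)$ of \cite{dj}. Suppose that
\begin{equation}\label{range}
r_0\ge2,\qquad \frac1m+\frac1{r_0}\le r\le r_0 .
\end{equation}
By the Besov embedding, $\mathcal B^r_m(M)$ is bounded in the H\"older space $C^{1/r_0}$. Moreover, the number of coefficients with $|\alpha_{li}|>u$ is at most $\sum_l2^l\min\big(1,(M/u)^m2^{-lm(r+1/2)}\big)\le Cu^{-2/(2r+1)}$. Summing over dyadic values of $u$ gives
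\begin{equation}\label{besov}
\cN_{p,t}(F)\le Ct^{-2/(2r+1)}\qquad\text{for }F\in\mathcal B^r_m(M),\quad p=1/(2r_0+1).
\end{equation}

In the proofs we use Alpert's orthonormal basis $\mathcal V$ of order $N\ge1$ \cite{alpert}, which is the Haar basis for $N=1$. Each $v\in\mathcal V$ is supported on a dyadic arc $I_v$ of measure $b_v=2^{-l_v}$, and is a polynomial of degree less than $N$ on each half of $I_v$. At most $2N$ elements share an arc. If $l_v\ge1$, then $v$ is orthogonal on $I_v$ to the polynomials of degree less than $N$. The endpoints and the midpoint of $I_v$ are the \emph{knots} of $v$.

Put $\nu=1/N$, let $|f|_u$ be the $\ell^u$ quasi-norm of $(\langle f,v\rangle)_{v\in\mathcal V}$, and let
\[
\cC_t(f)=\sum_{v\in\mathcal V}\min\big(1,\langle f,v\rangle^2/t^2\big).
\]
The quantity $|f|_\nu^\nu$ is subadditive. We shall use without comment that
\begin{gather*}
\cC_t(f+g)\le2\cC_t(f)+2\cC_t(g),\qquad \cC_t(f)\le\min\big(t^{-2}\|f\|^2,\ t^{-\nu}|f|_\nu^\nu\big),\\
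\|f\|^2\le\max(t,|f|_\infty)^2\,\cC_t(f).
\end{gather*}
Neither basis enters the definition of the estimator.

\section{The density estimation procedure}\label{procedure}
Let $n\ge3$, $\tau_n=(\log n/n)^{1/2}$ and $\widehat\beta_{jq}=n^{-1}\sum_{i=1}^n\psi_{jq}(X_i)$. The parts kept and discarded by hard thresholding are
\[
\Theta_\tau(u)=u\one_{\{|u|>\tau\}},\qquad \Omega_\tau(u)=u\one_{\{|u|\le\tau\}}.
\]
Given a final threshold $t>0$, define
\begin{equation}\label{schedule}
A=\log(1/\varepsilon),\qquad A_d=\min(d,A),\qquad t_d=t\,A_1A_2\cdots A_d .
\end{equation}
Thus $t_d=d!\,t$ as long as $d\le A$, and the growth is geometric afterwards. The tuning parameters are:
\begin{itemize}
\item the final threshold $t=\kappa\tau_n$, where $\kappa$ is a constant;
\item the number of passes $D$, the least integer with $t_D\ge\kappa$, so that $D=O(\log n)$;
\item the finest level $J_n$, the largest integer with $B^{J_n}\le n/\log n$.
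\end{itemize}
Set $\widehat F_D=1$ and, for $d=D,D-1,\dots,1$,
\begin{equation}\label{estimator}
\widehat F_{d-1}=\widehat F_d+\Lambda^{-1}\sum_{j\le J_n}\sum_{q=1}^{Q_j}\Theta_{\omega_{jq}t_d}\big(\widehat\beta_{jq}-\langle\widehat F_d,\psi_{jq}\rangle\big)\psi_{jq}.
\end{equation}
The estimator is $\widehat F=\widehat F_0$. Each sum has finitely many nonzero terms, because $\varphi_z\to0$ uniformly as $a\to\infty$. Below, $\kappa_0=\kappa_0(s)\ge1$ is the constant of Lemma \ref{noise}.

\begin{theorem}\label{main}
For all $s\ge1$ and $r_0\ge2$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $r,m$ satisfy \eqref{range}, and let $\kappa\ge\kappa_0\|F\|_\infty^{1/2}$ for all $F\in\mathcal B^r_m(M)$. Then
\[
\sup_{F\in\mathcal B^r_m(M)}\E\big[\|\widehat F-F\|^2\big]\le C\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+1}},
\]
where $C$ depends neither on $n$ nor on the frame. In particular, if $B=B_n\to1$ and $\eta=\eta_n\to0$, however slowly, this rate holds for every $r>1/m$.
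\end{theorem}

The iteration cannot be dispensed with. Consider the single-pass estimator
\[
\widetilde F=1+\Lambda^{-1}\sum_{j\le J_n}\sum_{q=1}^{Q_j}\Theta_{\omega_{jq}\tau}(\widehat\beta_{jq})\psi_{jq}.
\]
This is the estimator of \cite{dur} in our normalization and with our range of levels. We have added the constant term, since all needlets have mean zero, and we use no frequency cut-off.

\begin{theorem}\label{single}
Let $F_u=1+u\cos\theta$. There are $c,\varepsilon_1>0$, depending only on $s$, such that for $\varepsilon\le\varepsilon_1$ and every $\tau\ge2\kappa_0\tau_n$,
\[
\sup_{0\le u\le1/2}\E\big[\|\widetilde F-F_u\|^2\big]\ge c\max\big\{\min(\tau^2,1),\ n^{-2}\tau^{-2-1/\gamma}\big\}\ge c\,n^{-\frac{8s+2}{8s+3}}.
\]
\end{theorem}

\begin{remark}
For $\tau=\kappa\tau_n$ the first bound is $n^{-4s/(4s+1)}$ up to logarithms, so one pass misses the rate of Theorem \ref{main} for every $r>2s$. For $r>4s+1$ it misses that rate for every larger threshold as well.
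\end{remark}

\begin{remark}
The value of $\varepsilon_0$ given by our proof is very small, and we make no claim about moderate sample sizes. We do not know whether one fixed frame can serve for all $r$.
\end{remark}

\section{Proofs of Theorems \ref{main} and \ref{single}}\label{proofs}
We first bound the error of the iteration under a small deterministic perturbation of the coefficients. The sampling error is then treated as such a perturbation.

\subsection{The bias: the iteration and the upper bound}
For $f$ of mean zero and a function $\xi$ on the nodes, let
\[
S_{\tau,\xi}f=\int\Theta_\tau\big(Wf(z^*)+\xi(z^*)\big)\varphi_{z^*}\,d\mu(z),\qquad R_\tau f=W^*\Omega_\tau(Wf).
\]
By \eqref{tiles}, $f-S_{\tau,\xi}f$ is the residual after one pass. The function $R_\tau f$ is its continuous, noiseless counterpart.

\begin{theorem}\label{bias}
For $0<p\le1$ there are $\varepsilon_0,C>0$, depending only on $s$ and $p$, with the following property. Let $\varepsilon\le\varepsilon_0$, let $F\in L^2(\Sone)$ have mean one, and let $t>0$ and $|\xi|\le t/2$. With $t_d$ as in \eqref{schedule}, suppose that $t_D\ge\|F-1\|$, and put
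\[
f_D=F-1,\qquad f_{d-1}=f_d-S_{t_d,\xi}f_d\quad(d=D,\dots,1).
\]
Then $\|f_0\|^2\le Ct^2\cN_{p,t}(F)$. Moreover, the nodes selected in all the passes lie in at most $C\cN_{p,t}(F)$ cells.
\end{theorem}

A pass adds many needlets, and later passes may have to correct them. We control this in two ways. The last $L$ passes barely increase $\cC_{t_d}$, by Lemma \ref{key}. The needlets added before them are few enough to be counted one by one.

\begin{proof}
Let $L=\lceil24/p\rceil$ and $N=2L(L+2)$, so that $3\nu\le p/4$. Let $d_0\ge L$ be a large integer depending on $s$ and $p$, and let $\varepsilon_0=e^{-d_0}$. Then $A_d\ge d_0$ for $d\ge d_0$. Until Step 4, the constants $C$ do not depend on $d_0$. Write $\cN=\cN_{p,t}(F)$ and $y_d=\|f_d\|^2/t_d^2$.

\emph{Step 1: single passes.} For $d\ge d_0$ we have $t_d/t\ge\lfloor A_d\rfloor!\ge e^{A_d}$. Hence both $\varepsilon$ and $|\xi|/t_d$ are at most $e^{-A_d}$. We claim that
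\begin{equation}\label{sup}
|f_d|_\infty\le A_d^2t_d\qquad(d_0\le d\le D).
\end{equation}
This is true for $d=D$. If it is true for $d$, Lemma \ref{pass}(b) gives
\begin{equation}\label{step}
f_{d-1}=R_{t_d}f_d+g_d,\qquad\|g_d\|\le\delta_d\|f_d\|,\qquad|g_d|_\infty\le\delta_dt_d,
\end{equation}
where $\delta_d=CA_d^3e^{-A_d/2}$. Lemma \ref{schur} gives $|R_{t_d}f_d|_\infty\le Ct_d$. Thus $|f_{d-1}|_\infty\le CA_dt_{d-1}\le A_{d-1}^2t_{d-1}$ if $d>d_0$, which proves \eqref{sup}. From \eqref{sup} and Lemma \ref{pass}(a) we obtain
\begin{equation}\label{two}
y_d\le A_d^4\,\cC_{t_d}(f_d),\qquad|f_d-f_{d-1}|_\nu^\nu\le Cy_d(A_d^2t_d)^\nu .
\end{equation}

\emph{Step 2: the last $L$ passes.} Fix $d_0\le d\le D$, and put $d'=\min(d+L,D)$ and $T=(2A_d)^{L+2}$. For $d<i\le d'$ we have $A_d\le A_i\le2A_d$. Hence $t_i\le Tt_d$ and $|f_i|_\infty\le Tt_d$, and $\delta_i\le1/T$ if $d_0$ is large. By \eqref{step} and Lemma \ref{key},
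\[
\cC_{t_d}(f_{i-1})\le2\cC_{t_d}(R_{t_i}f_i)+2\delta_i^2t_d^{-2}\|f_i\|^2\le CT^{2\nu}\cC_{t_d}(f_i).
\]
Since $T^{2\nu L}=2A_d$, it follows that $\cC_{t_d}(f_d)\le CA_d\,\cC_{t_d}(f_{d'})$.

\emph{Step 3: the earlier passes.} We have $f_{d'}=f_D-\sum_{d+L<i\le D}(f_i-f_{i-1})$. Lemma \ref{bump} gives
\[
\cC_{t_d}(f_D)\le C\cN_{p,t_d}(F)\le C(t/t_d)^p\cN .
\]
For $i>d$ we have $A_i\le t_i/t_d$, and therefore $(A_i^2t_i/t_d)^\nu\le(t_i/t_d)^{p/4}$. Together with \eqref{two} and Step 2, these facts yield
\[
y_d\le CA_d^5\Big((t/t_d)^p\cN+\sum_{d+L<i\le D}y_i\,(t_i/t_d)^{p/4}\Big).
\]
Put $x_d=y_d(t_d/t)^{p/2}$. Using $t_d/t\ge e^{A_d}$ and $t_i/t_d\ge A_d^{\,i-d}$, we get
\[
x_d\le CA_d^5e^{-pA_d/2}\cN+CA_d^5\sum_{d+L<i\le D}x_iA_d^{-(i-d)p/4}\le C\cN+\frac{C}{A_d}\max_{d<i\le D}x_i ,
\]
where an empty maximum is zero. The last step uses $Lp/4\ge6$ and $A_d^{p/4}\ge2$. For $d_0$ large, $C/A_d\le1/2$, and downward induction gives $x_d\le2C\cN$. Therefore $\sum_{d_0\le d\le D}y_d\le C\cN$.

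\emph{Step 4: the final passes.} Let $d_1=\min(d_0,D)$. We have $\|f_{d_1}\|^2\le Ct^2\cN$. This follows from Step 3 if $D\ge d_0$, and from $|\alpha_{li}|\le t_D\le d_0!\,t$ otherwise. By Lemma \ref{pass}(a), each of the remaining $d_1$ passes multiplies the norm by at most a constant. Hence $\|f_0\|^2\le Ct^2\cN$ and $\sum_{d=1}^Dy_d\le C\cN$. By the same lemma, pass $d$ selects nodes in at most $Cy_d$ cells.
\end{proof}

\begin{remark}
If also $\lambda_{jq}\ge c_0\min(1,\eta B^{-j})$, each cell contains a bounded number of nodes. With $\xi=0$, Theorem \ref{bias} and \eqref{besov} then show that the algorithm approximates $F\in\mathcal B^r_m(M)$ by $k$ needlets with $L^2$-error $O(k^{-r})$. This is the order obtained in \cite{bgn,hr} through an auxiliary basis.
\end{remark}

\subsection{Adaptivity of $\widehat F$ for the $L^2$-risk}
\begin{proof}[Proof of Theorem \ref{main}]
Let $\xi(z)=n^{-1}\sum_i\varphi_z(X_i)-WF(z)$ for $a\ge\tau_n^2$, and $\xi(z)=0$ otherwise. The nodes with $a\ge\tau_n^2$ are exactly those with $j\le J_n$. By Lemma \ref{noise}, the event $\mathcal G=\{\sup|\xi|\le t/2\}$ has probability at least $1-n^{-5}$.

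Let $C_1\ge2$ be a large constant depending only on $s$. Take $\varepsilon_0$ from Theorem \ref{bias} with $p=1/(2r_0+1)$, and decrease it so that $A\ge C_1^{r_0}$. All but boundedly many factors of the product $A_1\cdots A_{D-1}<\sqrt n$ are then at least $C_1^{r_0}$. Hence
\begin{equation}\label{passes}
C_1^D\le Cn^{1/(2r_0)}.
\end{equation}

On $\mathcal G$, consider the sequence $f_d$ of Theorem \ref{bias}. Its hypothesis holds because $t_D\ge\kappa\ge\|F\|_\infty^{1/2}\ge\|F-1\|$. Put $\beta=1/2+1/r_0$. Since $F$ is bounded in $C^{1/r_0}$ and $\int\Psi=0$, we have $|Wf_D(a,x)|\le Ca^\beta$. For $a<\tau_n^2$ and $n$ large, Lemma \ref{pass}(c) and \eqref{passes} give
\[
|Wf_d(a,x)|\le CC_1^Da^\beta\le Cn^{1/(2r_0)}\tau_n^{1+2/r_0}\le t .
\]
No node with $j>J_n$ is therefore ever selected. Comparing with \eqref{estimator}, we find $f_d=F-\widehat F_d$ for every $d$. By Theorem \ref{bias} and \eqref{besov},
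\[
\|\widehat F-F\|^2\le Ct^{2-2/(2r+1)}\le C(\log n/n)^{2r/(2r+1)}\qquad\text{on }\mathcal G.
\]

For every sample, $|\xi(z)|\le Ca^{-1/2}e^{-a}$ by \eqref{phi}, so that $\sum_\Delta\sup_{\Delta^+}\xi^2\le Cn^2$. Since $|\Theta_\tau(u)|\le|u|$, Lemma \ref{schur} with $N=1$ gives
\[
\|\widehat F_{d-1}-F\|+n\le C_1\big(\|\widehat F_d-F\|+n\big).
\]
By \eqref{passes}, $\|\widehat F-F\|\le Cn^2$ always. The complement of $\mathcal G$ thus contributes $O(1/n)$ to the risk. The same bound covers the bounded range of $n$ excluded above.
\end{proof}

\subsection{Saturation of a single pass}
\begin{proof}[Proof of Theorem \ref{single}]
We have $WF_u(a,x)=ua^\gamma e^{-a^2}\cos x$. With $\xi$ as above, the event $\mathcal G=\{\sup|\xi|\le\tau/2\}$ has probability at least $1-n^{-5}$. If $u$ is a small multiple of $\min(\tau,1)$, then $|WF_u|\le\tau/2$, and $\widetilde F=1$ on $\mathcal G$. This gives the lower bound $c\min(\tau^2,1)$.

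For the second bound we may assume $\tau\le1$. Let $a_*=(20\tau)^{1/\gamma}$, let $C_2$ be a large constant, and let $b$ be an integer power of $2$ with
\[
C_2n\tau^2a_*\le b<2C_2n\tau^2a_* .
\]
Note that $b\ge C_2\tau_n^2$. It suffices to bound the risk below by $c/(nb)$. If $C_2n\tau^2b>1$, the first bound does this. Assume then that $C_2n\tau^2b\le1$, so that $b\le1/8$, and take $u=1/2$.

Let $v$ be one of the $1/(8b)$ Haar functions with $b_v=b$ and $I_v\subset[0,\pi/4]$. Put $g=\Lambda^{-1}\sum_{j\le J_n}\sum_q\langle v,\psi_{jq}\rangle\psi_{jq}$. Then
\[
\langle\widetilde F,v\rangle=\frac1n\sum_{i=1}^ng(X_i)-Y,\qquad|Y|\le\tau\int_{\{z^*\text{ is discarded}\}}|Wv(z^*)|\,d\mu(z),
\]
where only nodes with $j\le J_n$ count as discarded. We apply Lemma \ref{kernel} with $N=1$, for which $H_v=0$. Since $\int|Wv|^2d\mu=1$, it gives
\[
\|g\|\ge\langle g,v\rangle\ge1-C\varepsilon-C\tau_n^2/b\ge1/2 .
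\]
As $g$ has mean zero and $F_u\ge1/2$, the variance of $g(X_1)$ is at least $1/8$.

The same lemma gives $|Y|\le C\tau$. On $\mathcal G$ no node with $a_*\le a\le1$ and $|x|\le\pi/3$ is discarded, because $WF_u>3\tau/2$ there. The nodes with $a<a_*$ contribute at most $C(a_*/b)^{1/2}$ to the integral, and those with $a>1$ or $|x|>\pi/3$ at most $Cb^{1/2}$. Hence, for $C_2$ large,
\[
\E[Y^2]\le C\tau^2\big(a_*/b+b+n^{-5}\big)\le\frac{C}{C_2n}\le\frac1{32n}.
\]
By the triangle inequality, $\E[\langle\widetilde F-F_u,v\rangle^2]\ge1/(32n)$. Summing over $v$ gives $c/(nb)$. The last inequality of the theorem follows by minimizing over $\tau$.
\end{proof}

\section{Auxiliary results}\label{aux}
Here we prove the lemmas quoted above. All constants depend only on $s$ and $N$.

\subsection{Properties and inequalities for Mexican needlets}
For $v\in\mathcal V$, let $\delta_v(x)$ be the distance from $x$ to the knots of $v$. Let $P$ be the polynomial which agrees with $v$ just to the right of $x$, and put
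\[
H_v(a,x)=(-1)^sa^\gamma\big(e^{a^2\partial^2}P^{(2s)}\big)(x).
\]
On polynomials, $e^{a^2\partial^2}$ acts as the finite sum $\sum_ka^{2k}\partial^{2k}/k!$. Define also
\[
K(\Delta,v)=\max_{i+k\le3}\ \sup_{\Delta^+}|(a\partial_a)^i(a\partial_x)^kWv| .
\]

\begin{lemma}\label{kernel}
With $b=b_v$, we have
\begin{align*}
&|H_v|\le C(a/b)^\gamma\one_{I_v}(x),\qquad|Wv-H_v|\le C(a/b)^{1/2}e^{-\delta_v(x)/a}&&(a\le b),\\
&|Wv|\le C(b/a)^{N+1/2}e^{-\delta_v(x)/a}&&(a\ge b).
\end{align*}
Moreover, $\sup_v\sum_\Delta K(\Delta,v)\le C$ and $\sup_\Delta\sum_vK(\Delta,v)^\nu\le C$.
\end{lemma}

\begin{proof}
The first bound follows from $|P^{(k)}(x)|\le Cb^{-k-1/2}\one_{I_v}(x)$. Extending $v$ periodically, we have
\[
(Wv-H_v)(a,x)=\frac{a^{-1/2}}{2\pi}\int_{\mathbb R}(v-P)(y)\,\Psi\Big(\frac{y-x}a\Big)dy .
\]
Here $v-P$ vanishes for $|y-x|<\delta_v(x)$, and it is bounded by $Cb^{-1/2}(1+|y-x|/a)^N$ when $a\le b$. This gives the second bound.

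By \eqref{phi}, $|\varphi_z^{(N)}(\theta)|\le Ca^{-N-1/2}e^{-\dist(\theta,x)/a}$. If $l_v\ge1$, the third bound follows by subtracting from $\varphi_z$ a Taylor polynomial on $I_v$. If $l_v=0$, it follows from $|\varphi_z|\le Ce^{-a}$ for $a\ge1$.

The operators $a\partial_a$ and $a\partial_x$ multiply the symbol $w_s(a^2k^2)$ by polynomials in $ak$. The resulting bound on $|Wv|$ therefore holds for its derivatives as well. For fixed $v$, a strip at scale $a$ contributes to $\sum_\Delta K$ at most $C(a/b)^{\gamma-1}+C(a/b)^{1/2}$ if $a\le b$, and $C(b/a)^{1/2}$ otherwise. For fixed $\Delta$, the elements with $b_v=b$ contribute to $\sum_vK^\nu$ at most $C(a/b)^{\nu/2}$ if $a\le b$, and $C(a/b)(b/a)^{1+\nu/2}$ otherwise. All these terms form convergent geometric series.
\end{proof}

\begin{lemma}\label{schur}
Let $M_\Delta f=\max_{i+k\le3}\sup_{\Delta^+}|(a\partial_a)^i(a\partial_x)^kWf|$. Then
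\[
\sum_\Delta(M_\Delta f)^2\le C\|f\|^2,\qquad\sup_\Delta M_\Delta f\le C|f|_\infty .
\]
If $|\langle g,v\rangle|\le\sum_\Delta c_\Delta K(\Delta,v)$ for all $v$, then $|g|_u\le C\|(c_\Delta)\|_{\ell^u}$ for $u\in\{\nu,2,\infty\}$. This applies to $g=W^*G$ and to $g=\int G(z)\varphi_{z^*}d\mu(z)$, with $c_\Delta=\int_\Delta|G|\,d\mu$.
\end{lemma}

\begin{proof}
We have $M_\Delta f\le\sum_vK(\Delta,v)|\langle f,v\rangle|$. By Lemma \ref{kernel}, $K$ has bounded row and column sums, so Schur's test gives the statements in $\ell^2$ and $\ell^\infty$. For $u=\nu$, use the subadditivity of $\nu$-th powers and $\sum_vK(\Delta,v)^\nu\le C$.
\end{proof}

\begin{lemma}\label{bump}
Let $0<\ell\le2\pi$ and $x\in\mathbb R$. Let $g$ be the periodization of a function $g_0\in C^N(\mathbb R)$ with
\[
|g_0^{(k)}(y)|\le\ell^{-k-1/2}(1+|y-x|/\ell)^{-2N-1},\qquad k\in\{0,N\}.
\]
Then $|g|_\nu\le C$. Consequently $\cC_t(F-1)\le C\cN_{p,t}(F)$ if $F$ has mean one and $\nu\le p$.
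\end{lemma}

\begin{proof}
Put $\zeta_v=(1+\dist(x,I_v)/\ell)^{-2N}$. If $2\pi b_v<\ell$, Taylor's formula gives $|\langle g,v\rangle|\le C(b_v/\ell)^{N+1/2}\zeta_v$. Otherwise $|\langle g,v\rangle|\le Cb_v^{-1/2}\int_{I_v}|g|\,d\rho\le C(\ell/b_v)^{1/2}\zeta_v$. The $\nu$-th powers with $b_v=b$ thus add up to at most $C\min(b/\ell,\ell/b)^{\nu/2}$, which proves the first claim.

This claim applies, up to a constant, to each Meyer wavelet. Split the Meyer expansion of $F-1$ into $f'+f''$, where $f'$ contains the terms with $|\alpha_{li}|>t$. Then $t^{-\nu}|f'|_\nu^\nu$ and $t^{-2}\|f''\|^2$ are both at most $C\cN_{p,t}(F)$.
\end{proof}

\subsection{Ancillary results related to Theorem \ref{bias}}
We first compare a discrete pass with the continuous one. Hard thresholding is discontinuous, but \eqref{heat} prevents $Wf$ from staying close to the threshold on a large set.

\begin{lemma}\label{pass}
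Let $f\in L^2(\Sone)$ have mean zero, let $|\xi|\le\tau/2$, and write $S=S_{\tau,\xi}$.
\begin{itemize}
\item[(a)] The selected nodes lie in at most $C\tau^{-2}\|f\|^2$ cells. Moreover, $\|Sf\|\le C\|f\|$ and $|Sf|_\nu^\nu\le C\tau^{-2}\|f\|^2|f|_\infty^\nu$.
\item[(b)] Let $T\ge1$ and $\varepsilon\le\varepsilon'\le c/T$, where $c$ is a small constant. If $|f|_\infty\le T\tau$ and $|\xi|\le\varepsilon'\tau$, then $g=f-Sf-R_\tau f$ satisfies
\[
\|g\|\le CT^{3/2}\sqrt{\varepsilon'}\,\|f\|,\qquad|g|_\infty\le CT^{3/2}\sqrt{\varepsilon'}\,\tau .
\]
\item[(c)] If $1/2\le\beta\le1$ and $|Wf|\le Ha^\beta$ everywhere, then $|WSf|\le CHa^\beta$, where $C$ depends only on $s$.
\end{itemize}
\end{lemma}

\begin{proof}
By homogeneity take $\tau=1$. Put $V(z)=Wf(z^*)+\xi(z^*)$, and call $\Delta$ \emph{active} if $M_\Delta f\ge1/2$. By Lemma \ref{schur} there are at most $C\|f\|^2$ active cells. Both $\Theta_1(V)$ and $\Theta_1(Wf)$ vanish outside them, and $|\Theta_1(V(z))|\le2|Wf(z^*)|$. Part (a) now follows from Lemma \ref{schur}.

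(b) We have $|V-Wf|\le\delta:=CT\varepsilon'\le1/2$, and $|Wv(z^*)-Wv(z)|\le C\varepsilon'K(\Delta,v)$ for $z\in\Delta$. With $Z=\{||Wf|-1|\le\delta\}$, we have $|\Theta_1(V)-\Theta_1(Wf)|\le\delta+2\cdot\one_Z$. Since
\[
\langle g,v\rangle=\int\big[\Theta_1(Wf(z))\,Wv(z)-\Theta_1(V(z))\,Wv(z^*)\big]d\mu(z),
\]
Lemma \ref{schur} applies to $g$ with $c_\Delta=C(\delta+\mu(Z\cap\Delta))$ on active cells, and $c_\Delta=0$ elsewhere. It remains to prove that $\mu(Z\cap\Delta)\le CT\sqrt\delta$.

Divide both coordinates by the scale $h$ of $\Delta$. This preserves $\mu$ and \eqref{heat}, and places $\Delta$ in a translate of $[1/2,1]\times[0,2\pi]$. There the derivatives of $Wf$ up to order three are at most $CT$. By \eqref{heat}, at each point of $Z$ one of $|\partial_aWf|$ and $|\partial_x^2Wf|$ is at least $1/3$. Cut the rectangle into $CT^2$ pieces with sides at most $c/T$. On a piece meeting $Z$, one of the two quantities is at least $1/6$ throughout.

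On an interval where a function has first or second derivative at least $1/6$ in modulus, it lies within $\delta$ of a given value on a set of length at most $C\sqrt\delta$. By Fubini's theorem each piece contributes at most $C\sqrt\delta/T$, as required.

(c) Let $z'=(a',x')$, $a_-=\min(a,a')$ and $a_+=\max(a,a')$. Poisson summation gives
\[
|\langle\varphi_z,\varphi_{z'}\rangle|=(aa')^\gamma\Big|\sum_kk^{4s}e^{-(a^2+a'^2)k^2}e^{ik(x-x')}\Big|\le C(a_-/a_+)^\gamma e^{-\dist(x,x')/a_+}.
\]
For $a_+\ge1$ the bound is immediate from the series. Replacing $z'$ by its node changes only the constant. Therefore
\[
|WSf(z)|\le CH\int_0^\infty a'^{\,\beta-2}(a_-/a_+)^\gamma a_+\,da'\le CHa^\beta .\qedhere
\]
\end{proof}

The next lemma explains why the vanishing moments do not matter. Along a polynomial piece, thresholding may affect a long row of cells. Their contributions nevertheless add up to a few wide smooth bumps.

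\begin{lemma}\label{box}
Let $h=2^{-l}\le1$ and $T\ge1$. Let $J\subset[0,2\pi]$ be an interval made of at most $T$ dyadic arcs of measure $h$. Let $P$ be a real polynomial of degree less than $N$. Put $G=a^\gamma e^{a^2\partial^2}P$ on the box $(h/2,h]\times J$, and $G=0$ elsewhere. For every $\tau>0$:
\begin{itemize}
\item[(a)] all but at most $C$ cells $\Delta$ of the box satisfy, for every measurable $V$,
\[
\int_\Delta|\Omega_\tau(V)-\Omega_\tau(G)|\,d\mu\le C\sup_\Delta|V-G|;
\]
\item[(b)] $|W^*\Omega_\tau(G)|_\nu^\nu\le C\tau^\nu T^{\nu/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $P=0$, both claims follow from $|\Omega_\tau(V)|\le|V|$. Otherwise let $Z$ consist of the endpoints of $J$, the real parts of the complex zeros of $P$, and the real zeros of the four polynomials
\[
a^\gamma e^{a^2\partial^2}P\pm\tau,\qquad a\in\{h/2,h\},
\]
omitting any that vanishes identically. Then $\#Z\le C$. Put $\delta(x)=\dist(x,Z)$.

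Factoring $P$ gives $|P^{(k)}/P|\le C\delta^{-k}$. Write $G=a^\gamma P\,(1+E)$, where $E=\sum_{k\ge1}a^{2k}P^{(2k)}/(k!P)$. Where $\delta\ge h$, we have
\[
|(a\partial_a)^i\partial_x^kE|\le C(h/\delta)^2\delta^{-k}\qquad(i+k\le N).
\]
Let $U=\{x\in J:\delta(x)>C_0h\}$. If $C_0$ is large, then over $U$ the function $\Phi=\log|G|$ satisfies
\begin{equation}\label{log}
a\partial_a\Phi\ge1,\qquad|(a\partial_a)^i\partial_x^k\Phi|\le C\delta^{-k}\quad(1\le i+k\le N).
\end{equation}

(a) All but $C$ cells of the box lie over $U$. On such a cell let $u=\sup_\Delta|V-G|$. If $u\ge\tau/2$, the claim follows from $|\Omega_\tau|\le\tau$. Otherwise we use
\[
|\Omega_\tau(V)-\Omega_\tau(G)|\le u+\tau\one_{\{||G|-\tau|\le u\}}.
\]
By \eqref{log}, for each $x$ the last set has $da/a$-measure at most $\log\frac{\tau+u}{\tau-u}\le4u/\tau$. This proves (a).

(b) Take a Whitney partition of unity of $J\setminus Z$. Each member $\chi\ge0$ is supported in an interval $J_\chi$ of some length $\ell$, on which $\delta$ is comparable to $\ell$, and $|\chi^{(k)}|\le C\ell^{-k}$. Since $\#Z\le C$, at most $C$ of the lengths lie in any dyadic range. The members with $J_\chi\not\subset U$ are supported in $\{\delta\le Ch\}$. Together they involve at most $C$ cells, and contribute at most $C\tau^\nu$ by Lemma \ref{schur}.

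Now let $J_\chi\subset U$, so that $ch\le\ell\le2\pi\min(1,Th)$. At each of the two edges $a=h/2$ and $a=h$, the sign of $|G|-\tau$ is constant on $J_\chi$. Moreover, $|G|$ increases with $a$. Hence the set of $a\in(h/2,h]$ with $|G(a,x)|\le\tau$ is either empty for all $x\in J_\chi$, or equal to $(h/2,\sigma(x)]$ for all $x\in J_\chi$. In the first case $\chi$ contributes nothing. In the second, either $\sigma\equiv h$ or $\Phi(\sigma(x),x)\equiv\log\tau$.

In the variables $(\log a,x/\ell)$, the derivatives of $\Phi$ are bounded by \eqref{log}, and its derivative in $\log a$ is at least one. Implicit differentiation gives $|\sigma^{(k)}|\le Ch\ell^{-k}$ for $k\le N$. Since $G=\pm e^\Phi$, we also have $|(a\partial_a)^i\partial_x^kG|\le C\tau\ell^{-k}$ for $a\le\sigma(x)$ and $i+k\le N$.

By \eqref{phi}, $W^*(\chi\,\Omega_\tau(G))$ is the periodization of
\[
g_0(y)=\int_{\mathbb R}\Xi(y-y',y')\,dy',\qquad\Xi(x,y')=\frac{\chi(x)}{\pi c_s}\int_{h/2}^{\sigma(x)}G(a,x)\,\Psi(y'/a)\,a^{-5/2}\,da .
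\]
Derivatives in $y$ fall only on the first argument of $\Xi$. The preceding bounds give $|\partial_x^k\Xi(x,y')|\le C\tau h^{-3/2}\ell^{-k}e^{-2|y'|/h}$, and hence
\[
|g_0^{(k)}(y)|\le C\tau h^{-1/2}\ell^{-k}e^{-\dist(y,J_\chi)/h}\qquad(k\le N).
\]
By Lemma \ref{bump}, this member contributes at most $C\tau^\nu(\ell/h)^{\nu/2}$. Summing over the dyadic ranges of $\ell\le2\pi Th$ proves (b).
\end{proof}

We can now show that continuous hard thresholding almost preserves sparsity. The exponent $2\nu=2/N$ below can be made arbitrarily small while $s$ stays fixed.

\begin{lemma}\label{key}
Let $f\in L^2(\Sone)$ have mean zero, and let $t>0$ and $T\ge2$. If $|f|_\infty\le Tt$ and $0<\tau\le Tt$, then
\[
\cC_t(R_\tau f)\le CT^{2\nu}\cC_t(f).
\]
\end{lemma}

\begin{proof}
By homogeneity take $t=1$. Let $Y=\cC_1(f)$, $c_v=\langle f,v\rangle$ and $\Gamma=\{v:|c_v|>1\}$. Then $\#\Gamma\le Y$ and $\sum_{v\notin\Gamma}c_v^2\le Y$. We approximate $Wf$ by the function $G$ which, on the strip of level $l$, equals
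\[
G=\sum_{v\in\Gamma_l}c_vH_v,\qquad\Gamma_l=\{v\in\Gamma:\ l_v<l\le l_v+\log_2T\}.
\]
The knots of the elements of $\Gamma_l$ cut the union of their supports into at most $3\#\Gamma_l$ intervals. Each of these is made of at most $T$ dyadic arcs of measure $2^{-l}$. Thus $G$ is supported on at most $3Y\log_2T\le CYT^\nu$ disjoint boxes, and has on each the form required by Lemma \ref{box}. By part (b) of that lemma and $\tau\le T$,
\begin{equation}\label{model}
|W^*\Omega_\tau(G)|_\nu^\nu\le C\,Y\log_2T\cdot T^{3\nu/2}\le CYT^{2\nu}.
\end{equation}

Next, on the strip of level $l$,
\[
Wf-G=W\Big(\sum_{v\notin\Gamma}c_vv\Big)+\sum_{v\in\Gamma}c_v\big(Wv-\one_{\{l>l_v\}}H_v\big)+\sum_{v\in\Gamma}c_v\one_{\{l>l_v+\log_2T\}}H_v .
\]
Let $u'_\Delta,u''_\Delta,u'''_\Delta$ be the suprema over $\Delta$ of the moduli of these three terms. Lemma \ref{schur} gives $\sum_\Delta(u'_\Delta)^2\le CY$. Lemma \ref{kernel}, together with $|c_v|\le T$ and $\gamma>2$, gives
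\[
\sum_\Delta(u''_\Delta)^\nu\le CYT^\nu,\qquad\sum_\Delta u'''_\Delta\le CYT\sum_{i>\log_2T}2^{i(1-\gamma)}\le CY .
\]
Consequently $u_\Delta=\sup_\Delta|Wf-G|$ satisfies
\begin{equation}\label{error}
\sum_\Delta\min(1,u_\Delta)^2\le CYT^\nu .
\end{equation}

Call a cell \emph{bad} if $u_\Delta>1$, or if it is one of the exceptional cells of a box in Lemma \ref{box}(a). There are at most $CYT^\nu$ bad cells. Write $\Omega_\tau(Wf)-\Omega_\tau(G)=G_1+G_2$, where $G_1$ is the restriction to the bad cells. Since $|G_1|\le2T$, Lemma \ref{schur} gives $|W^*G_1|_\nu^\nu\le CYT^{2\nu}$.

On every other cell, $\int_\Delta|G_2|\,d\mu\le Cu_\Delta$. Inside the boxes this is Lemma \ref{box}(a), and outside them it holds because $G=0$. By Lemma \ref{schur} and \eqref{error}, $\|W^*G_2\|^2\le CYT^\nu$. Since
\[
R_\tau f=W^*\Omega_\tau(G)+W^*G_1+W^*G_2,
\]
these two bounds and \eqref{model} prove the lemma.
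\end{proof}

\subsection{An ancillary result related to Theorems \ref{main} and \ref{single}}
\begin{lemma}\label{noise}
There is $\kappa_0=\kappa_0(s)\ge1$ such that, for every bounded density $F$ and every $n\ge3$, with probability at least $1-n^{-5}$,
\[
\sup_{a\ge\tau_n^2,\ x\in\Sone}\Big|\frac1n\sum_{i=1}^n\varphi_{(a,x)}(X_i)-WF(a,x)\Big|\le\frac{\kappa_0}2\|F\|_\infty^{1/2}\tau_n .
\]
\end{lemma}

\begin{proof}
By \eqref{phi}, $\|\varphi_z\|\le C$ and $|\varphi_z|\le Ca^{-1/2}e^{-a}$. For $a\ge\tau_n^2$, the variables $\varphi_z(X_i)$ are therefore bounded by $C/\tau_n$, and their variance is at most $C\|F\|_\infty$. Note that $\|F\|_\infty\ge1$. For $u\ge1$, Bernstein's inequality shows that the deviation at a fixed $z$ exceeds $u\|F\|_\infty^{1/2}\tau_n$ with probability at most $2n^{-cu}$.

Apply this on a grid of mesh $n^{-2}$ in $[\tau_n^2,n]\times\Sone$, which has at most $Cn^5$ points. The gradient of $\varphi_z(\theta)$ in $z$ is at most $Cn^{3/2}$, so passing to the grid costs at most $C\tau_n$. For $a>n$ the deviation is at most $Ce^{-n}\le C\tau_n$. Taking $u$, and then $\kappa_0$, large enough completes the proof.
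\end{proof}

\end{document}
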